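# When to Report: Optimal Disclosure Calendars with Alternative Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst tracks a company's revenue from a noisy high-frequency proxy and from occasional exact reports of cumulative revenue. Fleder and Shah, who proposed this model, asked how the tracking error depends on the frequency of reports. We fix the frequency and ask when the reports should appear.

For the scalar model in continuous time we find an optimal calendar at every rate, for stable and unstable dynamics alike. There is a phase transition. Above an explicit critical rate, even spacing is optimal. Below it, the optimum is to report in seasons at the critical spacing and to stay silent in between. Consequently, as the price of a report rises, the optimal rate jumps to zero.

For the original discrete-time model, in any dimension and with any detectable proxy, we prove that even spacing with a long period is exactly the *worst* calendar of its rate. At a small rate $\lambda$, even, Bernoulli and seasonal reports reduce the error by amounts of order $\lambda^2$, $\lambda^2\log(1/\lambda)$ and $\lambda$, respectively.

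**Keywords:** Alternative Data; Kalman Filtering; Temporal Aggregation; Sensor Scheduling; Disclosure

## 1 INTRODUCTION

Credit card panels and similar data give a frequent but noisy view of a company's revenue. Financial reports are exact, but they are rare and disclose only totals. Fleder and Shah [5] combine the two in a linear dynamical system. They model report dates as a Bernoulli process and study the effect of its rate, with the choice between monthly and quarterly disclosure in mind.

The rate does not determine how informative a calendar is. A report discloses the total since the previous report, so its meaning depends on when that report appeared. A total over a long period says little about current revenue, whereas totals on consecutive days reveal it exactly. This favors clustering the reports. On the other hand, information goes stale, which favors spreading them out. We determine how the two effects balance.

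**Contributions.** First, we solve the scheduling problem for the scalar continuous-time model (Theorem 3.1). The optimum is over all calendars, periodic or not, and its value is given by one elementary function. The proof uses a rearrangement to reduce all calendars to those with two alternating gaps. It then constructs a flow that makes the two gaps equal.

Second, in the discrete-time model of [5] we show that, for all large $T$, reporting every $T$ steps *maximizes* the tracking error among calendars of rate $1/T$ (Theorem 3.3). Choosing the dates by coin tosses is more valuable by an unbounded factor (Theorem 3.4).

**Related Scheduling Work.** The exact results closest to ours favor even spacing. Uniform sampling is the best deterministic rule for tracking Brownian motion or an Ornstein–Uhlenbeck process [12]. It is $H^2$-optimal when the sampler may be designed freely [10], and under state feedback [1]. Equidistant designs are also optimal for interpolating these processes [4]. In these settings a sample resets the relevant error, so the cost is a sum over gaps. A reported total does not reset the error, and at low rates we reach the opposite conclusion.

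Dance and Silander [3] prove that threshold policies are optimal for a scalar state with cheap and expensive noisy observations. Their observations concern the current state. Ours concern the second coordinate of the pair (state, running sum). For general multidimensional problems, optimal schedules can be approximated by periodic ones [14], but this does not identify them. Park and Sahai [11] show that irregular sampling improves stability under erasures by removing aliasing between modes. The effect studied here occurs with a single stable mode.

**Related Aggregation Work.** Filtering with totals by augmenting the state is classical [7], and integral measurements have been treated in process control [6]. These works take the measurement times as given. That small amounts of information can have no first-order value is familiar from Radner and Stiglitz [13]. We know of no earlier characterization of the best or worst calendar for reported totals.

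**Outline.** Section 2 defines the problem and Section 3 states the results. Section 4 evaluates the formulas, and Section 5 concludes. All proofs are in the Appendix.

## 2 MODEL AND PROBLEM STATEMENT

### 2.1 Model

*Discrete Time:* As in [5], the hidden revenue $x_t\in\mathbb R^n$, the proxy $y_t$ and the running sum $s_t$ satisfy
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad s_t=\sum_{j=1}^t x_j. \tag{1}$$
The noises are independent centered Gaussians with covariances $Q,R\succ0$, and $(A,C)$ is detectable. Let $\bar P\succ0$ be the steady-state filtering covariance given the proxy alone. The proxy is observed from $t=1$, and $x_0\sim N(0,\bar P)$.

*Continuous Time:* The scalar high-frequency version of (1) is
$$dx_t=ax_t\,dt+\sqrt q\,dw_t,\qquad dy_t=cx_t\,dt+\sqrt r\,dv_t,\qquad s_t=\int_0^t x_{t'}\,dt'. \tag{2}$$
Here $w,v$ are independent Brownian motions, $a\in\mathbb R$, $c\ne0$, $q,r>0$, and $x_0$ is known. Put
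$$\kappa=\sqrt{a^2+c^2q/r},\qquad \beta=\frac{\kappa+a}{\kappa-a}.$$
The steady-state error given the proxy alone is $\bar P=q/(\kappa-a)$. In both models the parameters are known.

### 2.2 Calendars

A *calendar* is a locally finite set of dates $0<t_1<t_2<\cdots$, chosen independently of the processes. At time $t_i$ the value $s_{t_i}$ is published. The *gaps* are $T_i=t_i-t_{i-1}$, with $t_0=0$. Let $N(H)$ count the reports up to time $H$. The calendar has *rate* $\lambda$ if $N(H)/H\to\lambda$.

Let $P_t$ be the covariance of $x_t$ given the proxy and the reports up to time $t$. The *value* of a calendar is the long-run reduction in mean-squared error,
$$V=\lim_{H\to\infty}\frac1H\int_0^H\operatorname{tr}(\bar P-P_t)\,dt,$$
with a sum in discrete time. If the limit does not exist, our upper bounds apply to the upper limit and our lower bounds to the lower limit.

A calendar is *even* if all its gaps are equal. For $T\le1/\lambda$, the *seasonal* calendar of rate $\lambda$ and spacing $T$ divides time into blocks of lengths $1/\lambda,2/\lambda,\dots$. Block $j$ begins with $j$ gaps of length $T$, each ending in a report, and is silent afterwards.

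**Model Justification.** We measure the error in $x_t$ because every forecast of future revenue depends on the past only through $x_t$. The error in the accumulated total $s_t$ is a different criterion, which our theorems do not cover.

**Goal:** Among calendars of a given rate, find the most and the least valuable.

## 3 MAIN RESULTS

### 3.1 The Best Calendar

*Definitions.* For $T>0$ let
$$\rho(T)=\sqrt{1-\frac2T\tanh\frac T2},\qquad \bar z(T)=\frac{1-\rho(T)}{1+\rho(T)},\qquad g(T)=\log\frac{1+\beta\bar z(T)}{1+\beta\bar z(T)e^{-2T}}.$$
The function $g$ has a unique maximizer $T_*=T_*(\beta)$, by Lemma A.6. The *critical rate* is $\lambda_*=\kappa/T_*$.

**Theorem 3.1 (Phase Transition).** *In model (2), the largest value of a calendar of rate $\lambda>0$ is*
$$V^*(\lambda)=\frac r{c^2}\,\lambda\,g\big(\min\{\kappa/\lambda,\;T_*\}\big).$$
*If $\lambda\ge\lambda_*$, the even calendar attains it. If $\lambda<\lambda_*$, the even calendar is strictly suboptimal, and the seasonal calendar with spacing $1/\lambda_*$ attains it.*

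**Corollary 3.2 (Priced Reports).** *Suppose each report costs $p>0$, and let $p_*=(r/c^2)g(T_*)$. If $p>p_*$, the net benefit $V-p\lambda$ is maximized by never reporting. If $p<p_*$, it is maximized by an even calendar, and every optimal rate exceeds $\lambda_*$.*

Thus, except at the single price $p_*$, no rate in $(0,\lambda_*]$ is optimal.

### 3.2 The Worst Calendar

**Theorem 3.3 (Even Spacing Is Worst).** *For every system (1) there is a $T_0$ with the following property. For every integer $T\ge T_0$, the even calendar has the smallest value among all calendars of rate $1/T$. A calendar of that rate has strictly larger value if the gaps different from $T$ have positive lower density among its gaps.*

**Theorem 3.4 (Three Orders of Magnitude).** *For every system (1) there are $K,K'>0$ such that, as the rate $\lambda$ tends to $0$,*
$$V_{\rm even}=K\lambda^2+O(\lambda^3),\qquad V_{\rm Bernoulli}=K\lambda^2\log\frac1\lambda+O(\lambda^2),\qquad \lambda\operatorname{tr}\bar P\le \sup V\le K'\lambda .$$
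*The first statement is for integer $1/\lambda$. The second holds almost surely when each date is a report date independently with probability $\lambda$.*

## 4 EXAMPLES

### 4.1 Random-Walk Revenue

**Setting:** Take $a=0$ in (2). Then $\beta=1$, $T_*\approx0.96$ and $g(T_*)\approx0.376$.

**Findings:** The table gives the fraction $V/\bar P$ of the error that the reports remove.

| Scaled mean gap $\kappa/\lambda$ | 0.5 | 2 | 4 | 8 |
|---|---|---|---|---|
| Even calendar | 63.2% | 14.5% | 3.8% | 0.9% |
| Optimal calendar | 63.2% | 18.8% | 9.4% | 4.7% |

**Implications:** The weekly synthetic system in [5, Section 4.1] has $A=0.999$, $C=0.1$, $Q=50$ and $R=20$. Approximating it by (2) with $a=0$ gives $\kappa\approx0.158$ per week, and a critical spacing of about six weeks. Twelve reports a year should then be evenly spaced. Four reports a year are worth about a third more when grouped into long seasons than when issued quarterly.

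### 4.2 Paired Reports

Two almost simultaneous reports reveal $x_t$, so widely separated pairs are a natural rival to seasons. In units of $r/c^2$, they earn $\frac12\log(1+\beta)$ per report in the limit (see (5) below). As $\beta\to0$ this is about $0.5\beta$, while $g(T_*)\approx0.5066\beta$. Seasons win by only 1.3%, which is why the proof of Theorem 3.1 needs fairly sharp inequalities.

## 5 CONCLUSION

When reports disclose totals, their timing can change the order of magnitude of their value. In the scalar continuous-time model, even spacing is best exactly when the rate is at least $\lambda_*$. In the discrete-time model of any dimension, it is worst once the period is long enough. We have not determined the best calendar for vector states, or for dates restricted to integers.

## A APPENDIX

Section A.1 treats the best calendar and Section A.2 the worst. Auxiliary symbols are local to each section.

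### A.1 Best Calendar Proofs

Measure time in units of $1/\kappa$ and variance in units of $q/\kappa$. Then $\kappa=q=1$, $|a|<1$ and $c^2/r=1-a^2$.

#### A.1.1 The Age Process

**Lemma A.1 (Age).** *We have $P_t=1/(\coth\tau_t-a)$, where the "age" $\tau_t$ does not depend on $a$. It starts at $0$ and grows at unit speed between reports. If a gap of length $T$ starts at age $\tau$, the report ending it resets the age to $\varphi(\tau,T)$, where*
$$e^{-2\varphi}=z\varepsilon^2+\frac{(1-z\varepsilon)^2}{m-z}=\frac{1-\tilde mz}{m-z}. \tag{3}$$
*Here $z=e^{-2\tau}$, $\varepsilon=e^{-T}$, $m=2(T-1+\varepsilon)/(1-\varepsilon)^2>1$ and $\tilde m=2\varepsilon-\varepsilon^2m$.*

*Proof.* By Girsanov's theorem, the law of $x$ on $[0,t]$ has density proportional to $\exp(\frac a2x_t^2-\frac{a^2}2\int x^2)$ with respect to Wiener measure. Observing the proxy adds to the exponent a linear term and $-\frac{c^2}{2r}\int x^2$. The quadratic part becomes $\frac a2x_t^2-\frac12\int x^2$. Reports condition this Gaussian law on linear functionals. Hence $1/P_t+a$ is the same for all $a\in[-1,1)$.

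Take $a=-1$ and $c=0$, an Ornstein–Uhlenbeck process with no proxy. Writing $P_t=(1-e^{-2\tau_t})/2$ gives $1/P_t-1=\coth\tau_t$. Given the earlier reports, twice the covariance of $x$ at times $t,t'$ after the start of a gap is $e^{-|t-t'|}-ze^{-t-t'}$. So the age grows at unit speed. The integral $S$ of $x$ over the gap satisfies
$$2\operatorname{Var}S=(1-\varepsilon)^2(m-z),\qquad 2\operatorname{Cov}(S,x_T)=(1-\varepsilon)(1-z\varepsilon).$$
Conditioning on $S$ gives (3). ∎

For a gap $T$, put $v=\tanh(T/2)$ and $\omega=\rho/v$. We have $m+\tilde m=2T/v-2$ and $m-\tilde m=T(1+v^{-2})-2/v$. In terms of $h=\coth\tau$ and $h^+=\coth\varphi(\tau,T)$, equation (3) therefore reads
$$hh^++D\,(h^+-h)=\rho^{-2},\qquad D=\frac{\omega+1/\omega}{2\rho}. \tag{4}$$
So $\varphi(\cdot,T)$ has the unique fixed point $\bar\tau(T)=\operatorname{artanh}\rho(T)$. This map is increasing (Lemma A.2) and bounded. Its iterates thus converge to $\bar\tau(T)$, uniformly in the starting age.

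Lemma A.1 also gives
$$\bar P-P_t=\frac r{c^2}\,G(\tau_t),\qquad G(\tau)=\frac{2\beta e^{-2\tau}}{1+\beta e^{-2\tau}}. \tag{5}$$
The function $G$ is decreasing and log-concave, with integral $\log(1+\beta)$ over $[0,\infty)$. Moreover $g(T)=\int_{\bar\tau(T)}^{\bar\tau(T)+T}G$. Write $\mathcal G(H)=\int_0^HG(\tau_t)\,dt$. In the original units, the total error reduction up to time $H$ is $(r/c^2)\,\mathcal G(\kappa H)$.

Kaluza's theorem [8] states that if $a_0=1$, $a_j>0$ and $a_j^2\le a_{j-1}a_{j+1}$, then $1/\sum a_jx^j=1-\sum_{j\ge1}\gamma_jx^j$ with all $\gamma_j\ge0$. Taking $a_j=1/(2j+1)$ gives
$$\rho^2=1-\frac v{\operatorname{artanh}v}=\sum_{j\ge1}\gamma_jv^{2j},\qquad \gamma_1=\tfrac13,\qquad \sum_j\gamma_j=1. \tag{6}$$
In particular, $\rho$ and $\omega$ increase with $T$, and $1/\sqrt3\le\omega<1$. Differentiating $1-\rho^2=2v/T$ gives
$$\frac{d\rho}{dT}=\frac{(1-\rho^2)(1-\omega^2)}{4\omega}. \tag{7}$$

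Finally, a *two-cycle* consists of gaps $T_1,T_2>0$ and ages $\tau_1,\tau_2$ with $\varphi(\tau_1,T_1)=\tau_2$ and $\varphi(\tau_2,T_2)=\tau_1$. Its gain is $W=\sum_{i=1}^2\int_{\tau_i}^{\tau_i+T_i}G$.

#### A.1.2 Proof of Theorem 3.1 and Corollary 3.2

By convergence to the fixed point, $\mathcal G(H)/H$ tends to $\lambda g(1/\lambda)$ for the even calendar. It tends to $\lambda g(T_*)$ for seasons of spacing $T_*$. Put $\hat T=\min(1/\lambda,T_*)$. It remains to show that every calendar of rate $\lambda$ satisfies
$$\limsup_{H\to\infty}\mathcal G(H)/H\le\lambda g(\hat T). \tag{8}$$

*Case 1: $\beta\le1$ or $\hat T=T_*$.* Let $\mu+\nu T$ be the tangent line to $g$ at $\hat T$. By Lemma A.6 it lies above $g$, with $\mu\ge0$ and $0\le\nu<G(0)$. Also $\nu=0$ if $\hat T=T_*$. Lemma A.4 then shows that every two-cycle has $W\le2\mu+\nu(T_1+T_2)$. Lemma A.3 bounds the left side of (8) by $\mu\lambda+\nu=\lambda g(\hat T)$.

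*Case 2: $\beta>1$ and $\hat T=1/\lambda<T_*$.* We display the dependence on $\beta$ by a subscript. If $g_1'(\hat T)\ge0$, set $\beta_0=1$. Otherwise, since $g_\beta'(\hat T)>0$, choose $\beta_0\in(1,\beta)$ with $g'_{\beta_0}(\hat T)=0$. Either way, Case 1 gives (8) for $\beta_0$, with the same $\hat T$.

With $\alpha=\beta_0/\beta<1$, we have $G_\beta=2G_{\beta_0}/(2\alpha+(1-\alpha)G_{\beta_0})$. This is an increasing concave function of $G_{\beta_0}$. Taking a chord, we find $c_1$ and $c_2>0$ such that $G_\beta-c_1-c_2G_{\beta_0}$ is nonnegative on $[\bar\tau(\hat T),\bar\tau(\hat T)+\hat T]$ and nonpositive elsewhere. Its integral over any interval of ages is thus at most
$$I=g_\beta(\hat T)-c_1\hat T-c_2g_{\beta_0}(\hat T).$$
The ages do not depend on $\beta$, so summing over gaps gives
$$\mathcal G_\beta(H)\le c_1H+c_2\mathcal G_{\beta_0}(H)+I\,(N(H)+1).$$
Dividing by $H$ proves (8), and hence the theorem.

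For the corollary, note that $V^*$ is bounded, concave and differentiable, by Lemma A.6. It equals $p_*\lambda$ on $[0,\lambda_*]$. Maximizing $V^*(\lambda)-p\lambda$ gives both claims. ∎

#### A.1.3 Lemmas

**Lemma A.2 (Submodularity).** *The map $\varphi$ increases in both arguments, and $\varphi(\tau,T)<\tau+T$. For $\tau\ge0$ and $\tau'>0$ there is a unique $T$ with $\varphi(\tau,T)=\tau'$. Set $U(\tau,\tau')=\tau+T$ and $U(\tau,0)=\tau$. Then $U$ is continuous on $[0,\infty)^2$ and nondecreasing in both arguments. In the interior, $\partial_\tau U$ is nonincreasing in $\tau'$.*

*Proof.* Let $\chi=1-\varepsilon m=(\sinh T-T)/(\cosh T-1)$. It is positive and increasing, because the ratio of the derivatives of its numerator and denominator is $\tanh(T/2)$. Direct calculation gives
$$m'=\frac{2\chi}{1-\varepsilon},\qquad \tilde m'=-\varepsilon m',\qquad 1-m\tilde m=\chi^2 .$$
With $z^+=e^{-2\varphi}$, it follows that
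$$\partial_zz^+=\frac{\chi^2}{(m-z)^2},\qquad \partial_Tz^+=-m'\,\frac{(1-z)(1-\varepsilon z)+z(1-\varepsilon)\chi}{(m-z)^2}.$$
So $\varphi$ increases in both arguments. By (3), $z^+>z\varepsilon^2$, and $z^+$ runs from $1$ to $0$ as $T$ runs from $0$ to $\infty$. Implicit differentiation gives
$$\partial_\tau U=\Big(1+\frac{z\chi}{1-z}\cdot\frac{1-\varepsilon}{1-\varepsilon z}\Big)^{-1}.$$
This is positive and decreases with $T$, hence with $\tau'$. Continuity at $\tau'=0$ follows from $0\le U(\tau,\tau')-\tau\le U(0,\tau')\to0$. ∎

The next lemma treats the ages, rather than the dates, as the decision variables. It uses Lorentz's rearrangement inequality [9], in the spirit of the exchange arguments for ground states of chains [2].

**Lemma A.3 (Two Gaps Suffice).** *Let $\mu\ge0$ and $0\le\nu<G(0)$. Suppose every two-cycle has $W\le2\mu+\nu(T_1+T_2)$. Then every calendar satisfies*
$$\mathcal G(H)\le\mu\,(N(H)+1)+\nu H+\log(1+\beta).$$

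*Proof.* Define $U_*$ by $G(U_*)=\nu$, with $U_*=\infty$ if $\nu=0$. Put $\Psi(x)=\int_0^x(G-\nu)_+$, a concave nondecreasing function. Let $N=N(H)$. The final incomplete gap contributes at most $\log(1+\beta)$ to $\mathcal G(H)-\nu H$.

Shorten the complete gaps so that the age never exceeds $U_*$. That is, set
$$\alpha_0=0,\qquad \alpha_i=\varphi\big(\alpha_{i-1},\min\{T_i,U_*-\alpha_{i-1}\}\big).$$
By induction, $\alpha_i<U_*$, and $\alpha_i$ is at most the true age after report $i$. Since $(G-\nu)_+$ is nonincreasing and vanishes beyond $U_*$, the complete gaps contribute at most
$$\sum_{i=0}^N\big[\Psi(U(\alpha_i,\alpha_{i+1}))-\Psi(\alpha_i)\big]. \tag{9}$$
Here $\alpha_{N+1}=\alpha_0=0$, so the last term is zero. All the values of $U$ in (9) are at most $U_*$.

Sort the ages as $\alpha_{(0)}\le\dots\le\alpha_{(N)}$. By Lemma A.2, $\partial_\tau(\Psi\circ U)=\Psi'(U)\,\partial_\tau U$ is nonincreasing in $\tau'$. Exchanging the partners of two similarly ordered pairs therefore cannot decrease (9). So (9) is at most the same sum taken over the pairs $(\alpha_{(j)},\alpha_{(N-j)})$.

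These pairs still have $U\le U_*$. Indeed, at least $N-j+1$ indices $i$ have $\alpha_i\ge\alpha_{(j)}$, and at least $j+1$ have $\alpha_{i+1}\ge\alpha_{(N-j)}$. Some index has both properties, and $U$ is monotone.

Consequently, terms $j$ and $N-j$ of the new sum add up to $W-\nu(T_1+T_2)$ for the two-cycle through $\alpha_{(j)}$ and $\alpha_{(N-j)}$. This is at most $2\mu$. If one of the ages is zero, the same bound holds by continuity. Thus (9) is at most $(N+1)\mu$. ∎

**Lemma A.4 (Equal Gaps Suffice).** *For every two-cycle there is a $\sigma_*>0$ with $W\le2g(\sigma_*)$. If $\beta\le1$, we may take $\sigma_*\le(T_1+T_2)/2$.*

*Proof.* Assume $T_1\ge T_2$ and write $T_{1,2}=T\pm\delta$. Put $u=-a$, so that $\beta=(1-u)/(1+u)$. Put $p_i=\tanh\tau_i$ and $v_i=\tanh(T_i/2)$. Define $\sigma$ by
$$\tanh^2(\sigma/2)=v_1v_2,\qquad\text{equivalently}\qquad \cosh\sigma=\cosh T/\cosh\delta .$$
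Below, $\rho,v,\omega$ without subscripts are evaluated at $\sigma$, and subscripts refer to $T_1,T_2$.

*Step 1: A product constraint.* Eliminating $h_1-h_2$ from the two instances of (4) gives
$$\frac{\rho_1\rho_2}{p_1p_2}=\frac{J_2/\rho_1+J_1/\rho_2}{J_1/\rho_1+J_2/\rho_2},\qquad J_i=\omega_i+1/\omega_i.$$
Both $J$ and $1/\rho$ decrease with the gap, so this ratio is at most $1$. By (6) and Cauchy–Schwarz, $\rho_1\rho_2\ge\rho^2$. Hence $p_1p_2\ge\rho^2$.

With $z_i=(1-p_i)/(1+p_i)$, we have
$$e^{-W}=\prod_i\frac{1+\beta z_ie^{-2T_i}}{1+\beta z_i}=e^{-2T}\prod_i\Big(\cosh T_i+\frac{p_i+u}{1+up_i}\sinh T_i\Big). \tag{10}$$
The right side increases in each $p_i$. So $e^{-W}\ge E^2$, where $E^2$ is the minimum of the right side over $p_1,p_2\in(0,1]$ with $p_1p_2=\rho^2$.

*Step 2: The minimum.* Write $\frac{p+u}{1+up}=k+l\zeta(p)$, where
$$k=\frac{u(1-\rho^2)}{1-u^2\rho^2},\qquad l=\frac{\rho(1-u^2)}{1-u^2\rho^2},\qquad \zeta(p)=\frac{p+u\rho^2}{\rho(1+up)}.$$
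Here $|k|<1$ and $l>0$. If $p_1p_2=\rho^2$, then $\zeta(p_1)$ and $\zeta(p_2)$ are positive with product $1$. Cauchy–Schwarz gives
$$E\ge e^{-T}\Big[\prod_i(\cosh T_i+k\sinh T_i)^{1/2}+l\,(\sinh T_1\sinh T_2)^{1/2}\Big]. \tag{11}$$

In fact equality holds. It requires $\zeta(p_2)^2=(\coth T_2+k)/(\coth T_1+k)$, a number between $1$ and $1+(\coth T_2-1)/(1+k)$. Since $v_2\ge v^2\ge\rho^2$,
$$\coth T_2-1=\frac{(1-v_2)^2}{2v_2}\le\frac{(1-\rho^2)^2}{2\rho^2}\le\frac{(1-\rho^2)(1-u\rho^2)}{(1+u)\rho^2}=(1+k)\big(\zeta(1)^2-1\big).$$
As $\zeta(\rho)=1$, the required $p_2$ exists in $[\rho,1]$.

Now put
$$\xi=\cosh\sigma,\qquad \eta=\tanh T,\qquad \Pi=\rho^2\cosh\sigma,\qquad \Sigma=\rho\sinh\sigma .$$
Pairs $T_1\ge T_2>0$ correspond exactly to points with $\xi>1$ and $\tanh\sigma\le\eta<1$. Equal gaps correspond to $\eta=\tanh\sigma$. In these variables (11) becomes
$$E=\frac{\sqrt{(\eta+k)^2+(1-k^2)/\xi^2}+l\tanh\sigma}{1+\eta}.$$
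Multiply the numerator and denominator by $\xi-u^2\Pi$, and set $M=\eta(\xi-u^2\Pi)+u(\xi-\Pi)$. This gives
$$E=\frac{\sqrt{M^2+(1-u^2)(1-u^2\rho^4)}+(1-u^2)\Sigma}{M+(1-u)(\xi+u\Pi)}. \tag{12}$$

*Step 3: The flow.* Increase $\xi$ while holding $M$ fixed, and denote $d/d\xi$ by a dot. The square root in (12) is nonincreasing. So $\dot E<0$ provided that
$$E\,(1+u\dot\Pi)>(1+u)\dot\Sigma. \tag{13}$$

To prove (13), take the minimizing $p_1,p_2$ for the current gaps, and put $Y=\frac12\sum_iz_i(1-e^{-2T_i})$. The first product in (10) and the AM–GM inequality give $1/E\le1+\beta Y$. By Lemma A.5,
$$\frac{1+u\dot\Pi}{1+u}=\frac{1+\dot\Pi}2+\beta\,\frac{1-\dot\Pi}2\ \ge\ \frac{1+\dot\Pi}2\,(1+\beta Y)\ >\ \frac{\dot\Sigma}E .$$

Along the flow,
$$\dot\eta=-\frac{\eta(1-u^2\dot\Pi)+u(1-\dot\Pi)}{\xi-u^2\Pi}.$$
At $\eta=1$ the numerator is $(1+u)(1-u\dot\Pi)>0$, so $\eta$ stays below $1$. As $\xi\to\infty$ we have $\rho\to1$, and the definition of $M$ gives $\eta\to0$. The flow therefore reaches $\eta=\tanh\sigma$ at a first value $\sigma_*$.

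At that point both gaps equal $\sigma_*$ and the minimizer is $p_1=p_2=\rho$, so $E=e^{-g(\sigma_*)}$. Since $E$ has not increased, $W\le2g(\sigma_*)$. If $\beta\le1$, then $u\ge0$ and $\eta$ decreases, so $\sigma_*\le T$. ∎

**Lemma A.5 (Two Inequalities).** *In the notation of the preceding proof:*

*(i) $0<\dot\Pi<1$ and $1+\dot\Pi>2\dot\Sigma$.*

*(ii) $Y\le(1-\dot\Pi)/(1+\dot\Pi)$ whenever $p_1,p_2\in(0,1]$ and $p_1p_2=\rho^2$.*

*Proof.* Put $d=1-\rho^2$ and $\rho'=d\rho/d\sigma$. We have $\dot\Sigma=\rho'+\rho\coth\sigma$ and $\dot\Pi=\rho^2+2\rho'\rho\coth\sigma$, where $\rho\coth\sigma=\omega(1+v^2)/2$. By (7) and $\omega^2\ge\frac13$,
$$\dot\Pi=\rho^2+d\,\frac{(1-\omega^2)(1+v^2)}4\le\rho^2+d\,\frac{1+v^2}6. \tag{14}$$
In particular $0<\dot\Pi<1$.

(i) We have $1+\dot\Pi-2\dot\Sigma=2(1-\rho\coth\sigma)(1-\rho')-d$. Substituting (7) and $v^2=(1-d)/\omega^2$ gives
$$\frac{4\omega^2}{1-\omega}\,(1+\dot\Pi-2\dot\Sigma)=d\big[4\omega+(1-\omega)(1-\omega^2)\big]-(1+\omega)d^2-4\omega(1-\omega).$$
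The right side is concave in $d$, and $d\in[1-\omega^2,1]$. Its values at the two endpoints are
$$2\omega(1-\omega)(\omega^3+\omega^2+\omega-1)\qquad\text{and}\qquad\omega(\omega^2+3\omega-2).$$
Both are positive for $1/\sqrt3\le\omega<1$.

(ii) First suppose $v\ge\frac12$. The convex function $(1+v^2)(\sqrt3+v)-6v$ is negative at $\frac12$ and at $1$. Hence
$$\frac{1+v^2}6\le\frac v{\sqrt3+v}\le\frac\rho{1+\rho},$$
and (14) gives $\dot\Pi\le\rho$. Therefore
$$Y\le\frac{z_1+z_2}2=\frac{1-\rho^2}{1+\rho^2+p_1+p_2}\le\frac{1-\rho}{1+\rho}\le\frac{1-\dot\Pi}{1+\dot\Pi}.$$

Now suppose $v\le\frac12$. Then $\rho^2\le1-1/\log3<0.09$. By (14), $1-\dot\Pi\ge0.91\cdot\frac{19}{24}>0.72$, so $(1-\dot\Pi)/(1+\dot\Pi)>0.56$. It suffices to show that $Y<0.55$.

Write $(1-\rho^2)z_i=1+\rho^2-2\rho\zeta_i$, where $\zeta_i=(p_i+\rho^2)/(\rho(1+p_i))$ and $\zeta_1\zeta_2=1$. Put $\alpha=e^{-T}\cosh T$. The two numbers $1-e^{-2T_i}$ have arithmetic mean $2\alpha-2\alpha^2/\xi^2$ and geometric mean $2\alpha\tanh\sigma$. By AM–GM,
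$$(1-\rho^2)Y\le(1+\rho^2)\Big(2\alpha-\frac{2\alpha^2}{\xi^2}\Big)-4\rho\alpha\tanh\sigma .$$
Maximizing over $\alpha$ gives $Y\le X^2/(2(1-\rho^4))$, where
$$X=\xi\,(1+\rho^2-2\rho\tanh\sigma)=\frac{(1+\rho^2)(1+v^2)-4\rho v}{1-v^2}>0.$$
At fixed $v$, this expression decreases in $\rho$ on $[v/\sqrt3,v]$. So
$$X\le1+\frac{v^2}{1-v^2}\Big(\frac73-\frac4{\sqrt3}+\frac{v^2}3\Big)<1.04 .$$
Thus $Y<1.04^2/1.98<0.55$. ∎

**Lemma A.6 (Shape of $g$).** *We have $g(0+)=0$ and $g'<G(0)$. The function $g$ has a unique critical point $T_*$. It is increasing and strictly concave on $(0,T_*]$, and decreasing afterwards.*

*Proof.* Put $\gamma=\bar\tau'(T)$. By (7), $\gamma=(1-\omega^2)/(4\omega)\in(0,\frac12)$.

Let $\theta=T/2$ and $f(\theta)=\theta\coth\theta=\cosh^2\bar\tau$, so that $\gamma=f'/(4\sqrt{f(f-1)})$. We have $f''=2(f-1)/\sinh^2\theta>0$. Both $f/\theta$ and $(f-1)/\theta^2=\sum_{j\ge1}2/(\theta^2+j^2\pi^2)$ are decreasing. Hence
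$$-\frac{T\gamma'}\gamma=-\frac{\theta f''}{f'}+\frac{\theta f'}{2f}+\frac{\theta f'}{2(f-1)}\le\frac32 .$$

With $w=\bar\tau+T$, we have $g'=(1+\gamma)G(w)-\gamma G(\bar\tau)<G(0)$. Suppose $g'(T)\ge0$. Then $X=G(\bar\tau)/G(w)$ lies in $(1,1+1/\gamma]$. By log-concavity, $L=-G'(w)/G(w)$ is at least $-G'(\bar\tau)/G(\bar\tau)$, and also at least $(\log X)/T$. Therefore
$$\frac{g''}{G(w)}\le-L(1+\gamma)^2+LX\gamma^2+\frac{3\gamma}{2T}(X-1)\le\frac{X-1}T\Big[\frac{3\gamma}2-(1+\gamma)\frac{\log X}{X-1}\Big].$$
The bracket is at most $\gamma\,[\frac32-(1+\gamma)\log(1+1/\gamma)]$, which is negative for $\gamma\le\frac12$.

So $g''<0$ wherever $g'\ge0$. Since $g>0$ and $g(0+)=g(\infty)=0$, the lemma follows. ∎

### A.2 Worst Calendar Proofs

A prime on a matrix denotes its transpose.

#### A.2.1 One Gap

Consider a gap of length $k$ that starts, at time $0$, with error covariance $\bar P-\Gamma$, where $0\preceq\Gamma\preceq\bar P$. Let $\bar P-\Phi_k(\Gamma)$ be the covariance after the closing report. Let $Z_k(\Gamma)=\sum_{j=0}^{k-1}\operatorname{tr}(\bar P-P_j)$ be the gain during the gap.

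**Lemma A.7 (Long Gaps).** *There is a $c_0>0$ such that, for all $k\ge1$,*
$$Z_k(\Gamma)\ge\operatorname{tr}\Gamma,\qquad \operatorname{tr}\Phi_k(\Gamma)\ge c_0/k .$$
*There are also $\varepsilon\in(0,1)$, an invertible matrix $B$, a matrix $\Delta\succ0$ and smooth functions $D,Z$, with $Z(0)=0$, such that as $k\to\infty$,*
$$\Phi_k(\Gamma)=B'\big(k\Delta+D(\Gamma)\big)^{-1}B+O(\varepsilon^k),\qquad Z_k(\Gamma)=Z(\Gamma)+O(\varepsilon^k).$$
*These estimates hold uniformly in $\Gamma$, together with their first derivatives in $\Gamma$.*

*Proof.* First take $\Gamma=0$ and condition on $y_1,\dots,y_k$. The errors $e_j$ in $x_j$ form the usual backward smoothing chain $e_j=Je_{j+1}+\eta_j$. Here $J=\bar PA'(A\bar PA'+Q)^{-1}$ and $\operatorname{Cov}e_k=\bar P$. The $\eta_j$ are independent of each other and of $e_k$, with covariance $\Omega=(\bar P^{-1}+A'Q^{-1}A)^{-1}\succ0$. The matrix $J'$ is similar to the closed-loop matrix of the steady-state filter, so its spectral radius is below $1$.

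Let $S=e_1+\dots+e_k$. Summing geometric series gives
$$\operatorname{Cov}(S,e_k)=(I-J)^{-1}(I-J^k)\bar P,\qquad \operatorname{Cov}S=k\Delta+D_0+O(\varepsilon^k),$$
with $\Delta=(I-J)^{-1}\Omega(I-J')^{-1}$ and a constant matrix $D_0$. The first matrix has a uniformly bounded inverse and tends to $B=(I-J)^{-1}\bar P$. Thus $\operatorname{tr}\Phi_k(0)\ge c_0/k$. A smaller prior covariance gives a smaller posterior covariance, so $\Phi_k(\Gamma)\succeq\Phi_k(0)$.

The same sums show that $\operatorname{Cov}(e_0,e_k)=O(\varepsilon^k)$. They also show that $\operatorname{Cov}(S,e_0)$ and $U_k=\operatorname{Cov}e_0\succeq\Omega$ converge geometrically.

Changing the prior of $x_0$ does not change the law of $(S,x_k)$ given $x_0$ and the proxy. It only replaces $U_k$ by
$$U_k(\Gamma)=\big[I+(\bar P-\Gamma)(U_k^{-1}-\bar P^{-1})\big]^{-1}(\bar P-\Gamma).$$
The inverse exists because both factors in the product are positive semidefinite. So $U_k(\Gamma)$ is smooth, and it converges geometrically with all its derivatives.

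The covariance of $(S,x_k)$ decreases by $L_k(U_k-U_k(\Gamma))L_k'$, where $L_k$ is the coefficient in the regression of $(S,e_k)$ on $e_0$. The first block of $L_k$ converges geometrically, and the second is $O(\varepsilon^k)$. Conditioning on $S$ gives the formula for $\Phi_k$.

Without that conditioning, the same calculation at time $j$ shows that $\bar P-P_j$ is positive semidefinite and vanishes at $\Gamma=0$. It is also $O(\varepsilon^j)$, with all its derivatives. Summing over $j$ gives the claims about $Z_k$. ∎

For small $x\ge0$, define
$$F(x,\Gamma)=Z\big(xB'(\Delta+xD(\Gamma))^{-1}B\big)=Kx+x^2F_1(x,\Gamma). \tag{15}$$
Here $F_1$ is smooth and $K$ does not depend on $\Gamma$. Since $Z(\Gamma)\ge\operatorname{tr}\Gamma$, we have $K\ge\operatorname{tr}B'\Delta^{-1}B>0$.

For a given calendar, put $\Gamma_0=0$ and $\Gamma_i=\Phi_{T_i}(\Gamma_{i-1})$. The gain between reports $i$ and $i+1$ is $G_i=Z_{T_{i+1}}(\Gamma_i)$. Lemma A.7 gives $G_i\ge c_0/T_i$ and, when $T_i$ is large,
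$$G_i=F(1/T_i,\Gamma_{i-1})+O(\varepsilon^{T_i}+\varepsilon^{T_{i+1}}). \tag{16}$$

#### A.2.2 Proof of Theorem 3.3

The leading term $K/T_i$ of $G_i$ is convex in $T_i$. We show that this convexity outweighs all interactions between gaps. Implied constants depend only on the system, and $o(1)$ refers to $T\to\infty$.

Fix $\delta=\min\{\frac12,c_0/(8K)\}$. Call a gap *short* if it is less than $\delta T$, and *long* otherwise. For long $k$, the map $\Phi_k$ has Lipschitz constant $O(T^{-2})$. So for large $T$ the map $\Phi_T$ has an attracting fixed point $\Gamma_*$, and the even calendar has value $G_*/T$, where $G_*=Z_T(\Gamma_*)$.

Put $f(k)=F(1/k,\Gamma_*)$ and $\ell(k)=G_*+f'(T)(k-T)$. We have $G_*=f(T)+O(\varepsilon^T)$. By (15), for large $T$, we have $\ell(k)\le3K/T$ for all $k\ge0$, and $f(k)-K/(2k)$ is convex on $[\delta T,\infty)$. Hence, for long $k$,
$$f(k)\ge\ell(k)+\frac K2\,\frac{(k-T)^2}{kT^2}-O(\varepsilon^T). \tag{17}$$

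Define
$$b_i=\begin{cases}1/T,&T_i\text{ short},\\[2pt] \min\Big\{\dfrac{(T_i-T)^2}{T_iT^2},\dfrac1T\Big\},&T_i\text{ long},\end{cases}\qquad d_i=\|\Gamma_i-\Gamma_*\| .$$
Because gaps are integers, $b_i\ge1/(2T^3)$ whenever $T_i\ne T$.

We claim that $d_i\le d_{i-1}/2+O(Tb_i)$. This is immediate if $b_i=1/T$, and it follows from contraction if $T_i=T$. In the remaining case it follows from contraction and
$$\|\Phi_{T_i}(\Gamma_*)-\Phi_T(\Gamma_*)\|=O\big(|1/T_i-1/T|+\varepsilon^{\delta T}\big)=O(Tb_i).$$
Summing the claim gives
$$\sum_{i\le N}d_i\le O(T)\sum_{i\le N}b_i+O(1). \tag{18}$$

Let $\iota_i=1$ if $T_i$ is short, and $\iota_i=0$ otherwise. We next show that
$$G_i-\ell(T_i)\ge\frac K2b_i+\frac{4K}T(\iota_i-\iota_{i+1})-O(T^{-2})\,d_{i-1}-o(1)(b_i+b_{i+1}). \tag{19}$$
There are four cases.

1. If $T_i$ is short, then $G_i\ge c_0/(\delta T)\ge8K/T$. So the left side is at least $5K/T$, which suffices.
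2. If $T_i$ is long and $T_{i+1}$ is short, then $G_i\ge0$. So the left side is at least $-3K/T$, which suffices.
3. If $T_i=T_{i+1}=T$, then $G_i=Z_T(\Phi_T(\Gamma_{i-1}))\ge G_*-O(T^{-2})d_{i-1}$.
4. Otherwise both gaps are long and at least one differs from $T$. By (15) and (16), $G_i\ge f(T_i)-O(T^{-2})d_{i-1}-O(\varepsilon^{\delta T})$. Apply (17), and absorb the exponential errors using $b_i+b_{i+1}\ge1/(2T^3)$.

Now sum (19). The terms in $\iota$ telescope, and (18) controls the terms in $d$. For all large $T$, uniformly over calendars,
$$\sum_{i=1}^NG_i\ge NG_*+f'(T)(t_N-NT)+\frac K4\sum_{i=1}^Nb_i-O(1).$$
A calendar of rate $1/T$ has $t_N/N\to T$. Its value is therefore at least $G_*/T$. The inequality is strict if the indices with $T_i\ne T$ have positive lower density. ∎

#### A.2.3 Proof of Theorem 3.4

The $G_i$ are bounded by a constant $K'$. Together with (15) and (16), this gives, for all gap lengths,
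$$G_i=\frac K{T_i}+O\big(T_i^{-2}+\varepsilon^{T_{i+1}}\big).$$
Taking $T_i\equiv1/\lambda$ proves the first statement.

For Bernoulli dates the gaps are independent and geometric, with
$$\mathbb E[1/T_i]=\frac{\lambda\log(1/\lambda)}{1-\lambda},\qquad \mathbb E\big[T_i^{-2}+\varepsilon^{T_i}\big]=O(\lambda).$$
The strong law of large numbers proves the second statement.

Finally, $G_i\le K'$ gives $V\le K'\lambda$ for every calendar of rate $\lambda$. In the seasonal calendar with spacing $1$, every report except possibly the first of each season reveals $x_t=s_t-s_{t-1}$. So $P_t=0$ on a set of dates of density $\lambda$, and $V\ge\lambda\operatorname{tr}\bar P$. ∎
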